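# Dynamic Regret of Distributed Online Frank-Wolfe under Smooth Drift: When $n$ Linear Oracles Beat One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed online Frank-Wolfe optimization, $n$ agents make $n$ linear oracle calls per round, yet the known dynamic regret is no better than that of one machine making one call. This paper determines when the additional calls help. The losses are convex and smooth, their $k$-th order gradient variation over $T$ rounds is at most $Tw^{-k}$, and information crosses a time-varying directed network in $\tau$ rounds. For every $k\ge2$ and $2\le w\le T$, we prove that the dimension-free minimax dynamic regret on the average loss is

$$\Theta\Big(\min\Big\{T,\ \tau+T\big[(nw)^{-2/3}+w^{-k/(k+1)}+(\tau/w)^{2k/(k+2)}\big]\Big\}\Big).$$

Earlier results give $O(Tw^{-1/2})$ with the same number of oracle calls. For $k=2$, additional agents do not improve the order. For $k\ge3$, one machine cannot beat $Tw^{-2/3}$, whereas any fixed network gains a factor $n^{2/3}$ once the drift is slow enough. The upper bound is attained by a pipelined algorithm that solves extrapolated future problems. The lower bound covers randomized algorithms.

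## 1. Introduction

Estimation and learning over networks often require a group of agents to follow the solution of a problem whose data change with time. A standard model is the following repeated game on a compact convex set $X\subset\mathbb R^d$.

1. In round $t$, each agent $i\in\mathcal V=\{1,\dots,n\}$ commits to a point $x_{i,t}\in X$.
2. It obtains first-order information about a private convex loss $f_{i,t}$.
3. It computes and communicates with its neighbors to prepare later decisions.

With $F_t=\sum_i f_{i,t}$ and $x_t^*\in\arg\min_XF_t$, the performance of agent $j$ is its dynamic regret. We divide it by $n$, so that networks of different sizes can be compared:

$$R_T^j=\frac1n\sum_{t=1}^T\big[F_t(x_{j,t})-F_t(x_t^*)\big].\tag{1}$$

When projection onto $X$ is expensive, Frank-Wolfe (FW) methods replace it by linear minimization. Hazan and Kale (2012) introduced online FW, and Zhang et al. (2017) extended it to networks. Both works concern static regret. Dynamic regret bounds require a measure of change. Write $\Delta a_t=a_{t+1}-a_t$, and define the function and gradient variations of order $k$ by

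$$H_T^{(k)}=\sum_{t=1}^{T-k}\max_{i}\max_{x\in X}|\Delta^kf_{i,t}(x)|,\qquad D_T^{(k)}=\sum_{t=1}^{T-k}\max_{i}\max_{x\in X}\|\Delta^k\nabla f_{i,t}(x)\|.\tag{2}$$

The usual variations are $H_T=H_T^{(1)}$ and $D_T=D_T^{(1)}$.

Building on Kalhan et al. (2021), Zhang et al. (2023a) proposed the distributed algorithm DOFW-CO and proved the bound $O(\sqrt{T(1+H_T)}+D_T)$. Wan et al. (2023) proved $O(\sqrt{T(1+H_T)})$ for one machine. Zhang et al. (2023b) obtained $O(T^{1-\gamma}+H_T)$ by making $T^\gamma$ oracle calls and exchanges per round. With projections, Kamijima et al. (2026) obtained tracking error $O(\delta^{2/3})$ when the loss changes by at most $\delta$ per round.

Smooth dependence on time is exploited by prediction-correction methods, mainly under strong convexity (Simonetto et al., 2017; Bastianello et al., 2023). Higher-order differences of the comparator sequence are studied by Baby and Wang (2020) and Wang et al. (2026). For static regret with Lipschitz losses, Aggarwal (2026) and Weibel et al. (2026) determined the value of several *successive* oracle calls per round.

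**Table 1.** Bounds on $R_T^j$ when $D_T^{(k)}\le Tw^{-k}$ and $k\ge2$. In this class $H_T,D_T=O(T/w)$, by Lemma 3. Network constants are suppressed except in the last row.

| Reference | Distributed | Oracle calls per agent | Regret bound |
|---|---|---|---|
| Wan et al. (2023) | no | $T$ | $O(Tw^{-1/2})$ |
| Zhang et al. (2023a) | yes | $T$ | $O(Tw^{-1/2})$ |
| Zhang et al. (2023b) | yes | $O(T^{1+\gamma})$ | $O(T^{1-\gamma}+T/w)$ |
| Theorem 3 (DOFW-CO) | yes | $T$ | $O(\sqrt T+Tw^{-2/3})$ |
| Theorem 2 | yes | $T$ | $\Theta(\min\{T,\tau+T\varepsilon\})$, with $\varepsilon$ in (3) |

A common reason for distributing an FW algorithm is the limited capacity of one machine. However, the agents of DOFW-CO track the same gradient, so they solve nearly the same linear program $n$ times. We ask whether $n$ *simultaneous* oracle calls per round can give smaller dynamic regret than one call, and by how much. To our knowledge, this question has not been studied. Our contributions are as follows.

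Firstly, we design a pipelined distributed online Frank-Wolfe algorithm (PDOFW). It uses at most one gradient and one oracle call per agent and round. Apart from a start-up cost, its average error is of order

$$\varepsilon=(nw)^{-2/3}+w^{-k/(k+1)}+(\tau/w)^{2k/(k+2)}.\tag{3}$$

The first term has a simple explanation. An $\varepsilon$-solution costs about $1/\varepsilon$ oracle calls, and on average it stays accurate for about $w\sqrt\varepsilon$ rounds. The network therefore keeps pace if $nw\sqrt\varepsilon\ge1/\varepsilon$. To share this work, the agents must solve several future problems at once. The other two terms arise because each problem must be solved before its prediction becomes inaccurate.

Secondly, we prove that every term is necessary. Consequently, the order of the regret can be reduced by adding agents exactly when $k\ge3$. We also show that DOFW-CO benefits from second-order variation without any prediction, but gains nothing from higher orders or more agents.

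**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $\bar f_t=F_t/n$, $\bar f_t^*=\min_X\bar f_t$ and $e_t(x)=\bar f_t(x)-\bar f_t^*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $k$. Terms with out-of-range indices are omitted from sums.

## 2. Problem Formulation

### 2.1. The Optimization Problem

In round $t$, the agents communicate over a directed graph $\mathcal G_t=(\mathcal V,\mathcal E_t)$.

**Assumption 1.** There is a known integer $\tau\ge1$ such that, for all $t,i,j$, a message can be relayed from $i$ to $j$ during rounds $t,\dots,t+\tau-1$, crossing at most one edge per round. If $n=1$, we set $\tau=1$.

**Assumption 2.** The set $X$ is convex and compact, with diameter at most $M$. The agents know a common point $x_0\in X$.

**Assumption 3.** Each $f_{i,t}$ is differentiable on $\mathbb R^d$ and convex on $X$, and $\|\nabla f_{i,t}\|\le L_X$ on $X$.

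**Assumption 4.** Each $\nabla f_{i,t}$ is $G_X$-Lipschitz on $X$.

**Remark 1.** Zhang et al. (2023a) assume that the union of the graphs in each block of $Q$ rounds is strongly connected. Each block then informs at least one new agent, so Assumption 1 holds with $\tau=nQ$. On a fixed strongly connected graph, the diameter can serve as $\tau$.

We normalize $f_{i,t}(x_0)=0$. This changes neither gradients nor regret, and at most doubles $H_T^{(k)}$. It gives $|f_{i,t}|\le L_XM$ on $X$ and $H_T^{(k)}\le MD_T^{(k)}$.

### 2.2. The Oracle Model

In round $t$, each agent performs four actions in order.

1. It commits to $x_{i,t}$.
2. It evaluates $\nabla f_{i,t}$ at one point of its choice, which may differ from $x_{i,t}$.
3. It makes one call to a fixed oracle $\mathrm{LO}(g)\in\arg\min_{x\in X}\langle g,x\rangle$.
4. It sends arbitrary messages along $\mathcal E_t$. They arrive before round $t+1$.

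Past losses cannot be queried. The set $X$ is known only through $x_0$, $M$ and the oracle.

For $2\le w\le T$, let $\mathcal P=\mathcal P(k,w,n,\tau,T)$ contain all instances, in any dimension, that satisfy Assumptions 1–4 with $M=L_X=G_X=1$ and

$$D_T^{(k)}\le Tw^{-k}.\tag{4}$$

For example, (4) holds if $f_{i,t}(x)=f_i(x,t/w)$ and $\|\partial_\theta^k\nabla f_i(x,\theta)\|\le1$. Thus $w$ is the time scale of the drift. Only the total variation is constrained, so abrupt changes are also allowed.

A possibly randomized algorithm is *admissible* if its decisions and gradient queries lie in $X$ for every instance in $\mathcal P$ and every random seed. The minimax regret is

$$\mathcal R=\inf_{\text{admissible algorithms}}\ \sup_{\mathcal P}\ \max_j\ \mathbb E R_T^j .$$

## 3. Algorithm Design and Convergence Analysis

### 3.1. Algorithm PDOFW

PDOFW divides time into windows. All agents play one point throughout a window. That point is computed beforehand by a *job*, which approximately minimizes the loss of the window's first round.

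A job is the conditional gradient sliding method of Lan and Zhou (2016), run with extrapolated gradients. Polynomial extrapolation of costs is used by Bastianello et al. (2023). Solving predicted problems in advance on several processors also appears in model predictive control (Yang and Biegler, 2013). Sliding matters here because every gradient of $F_t$ occupies all agents, whereas an oracle call occupies only one. A job uses $N$ gradient points and $2N^2$ oracle calls.

**Algorithm 1** (job of size $N$ with target round $s$). Set $y_0=u_0=x_0$. For $r=1,\dots,N$, perform the following step, with $\gamma_r=2/(r+1)$.

1. Every agent forms $z_r=(1-\gamma_r)y_{r-1}+\gamma_ru_{r-1}$.
2. *Prediction.* In $k$ consecutive rounds $t_r,\dots,t_r+k-1$, agent $i$ evaluates its current gradient at $z_r$. It then forms
$$g_{i,r}=\sum_{m=0}^{k-1}\binom{s-t_r}{m}\Delta^m\nabla f_{i,t_r}(z_r).$$
3. The average $g_r=\frac1n\sum_ig_{i,r}$ is delivered to one agent, the *worker* of this step.
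4. *Frank-Wolfe.* Starting from $u_{r-1}$, the worker runs $2N$ FW iterations with exact line search on
$$\varphi_r(u)=\langle g_r,u\rangle+\frac{G_X}{r}\|u-u_{r-1}\|^2.$$
Among the $2N$ iterates at which it called the oracle, it selects as $u_r$ one with the smallest gap $\max_{v\in X}\langle\nabla\varphi_r(u),u-v\rangle$.
5. The worker broadcasts $u_r$, and every agent sets $y_r=(1-\gamma_r)y_{r-1}+\gamma_ru_r$.

The output is $y_N$.

It remains to interleave the jobs. *Frame* $m\ge0$ consists of rounds $2km+1,\dots,2km+2k$. *Stage* $p\ge0$ consists of frames $2^p,\dots,2^{p+1}-1$. The stages allow small jobs to be used at the beginning, before a large one could finish. Define

$$b(N)=\Big\lceil\frac{2N}{n}\Big\rceil,\quad h(N)=Nb(N),\quad \Lambda(N)=\Big\lceil\frac{2N+2\tau+1}{b(N)}\Big\rceil,\quad\lambda(N)=8N(N+\tau).$$

**Algorithm 2** (PDOFW with parameters $k,N$). For each stage $p$, let $N_p$ be the largest positive integer $N'\le N$ with $\lambda(N')\le2^{p-1}$. If none exists, the stage is *idle*. The agents play $x_0$ in frame $0$ and in idle stages. In any other stage, evaluate $b,h,\Lambda,\lambda$ at $N_p$ and proceed as follows.

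1. Divide the stage into windows of $h$ frames, the last possibly shorter. Window $\nu\ge0$ begins at frame $2^p+\nu h$. Job $\nu$ has size $N_p$ and targets the first round of this window. Its output is played throughout the window.
2. *Slot* $\sigma\ge0$ begins at frame $2^p-\lambda+\sigma b$. Its worker is agent $1+(\sigma\bmod n)$.
3. Let $\sigma_\nu$ be the integer in $[\nu N_p,\nu N_p+\Lambda)$ that is congruent to $\nu$ modulo $\Lambda$. Step $r$ of job $\nu$ starts at slot $\sigma_\nu+(r-1)\Lambda$.
4. A step uses one frame for prediction, $\tau$ frames for delivery, $2N_p$ frames with one oracle call each, and $\tau$ frames for broadcasting.
5. Jobs of even stages make their gradient and oracle calls in the first $k$ rounds of a frame. Jobs of odd stages use the last $k$ rounds.

### 3.2. Main Convergence Results

The lemmas used below are proved in the appendices.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $k\ge2$, $N\ge1$ and $T\ge2$. Algorithm PDOFW respects the oracle model of Section 2.2, and for every $j\in\mathcal V$,*

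$$\begin{aligned}R_T^j\lesssim{}&L_XM\tau+G_XM^2\Big(\tau+\log T+\frac T{N^2}\Big)\\&+\Big(N+\frac{N^2}{n}\Big)^2\Big(H_T^{(2)}+\frac{L_XM}{T}\Big)+M\,[N(N+\tau)]^kD_T^{(k)}.\end{aligned}\tag{5}$$

*Proof.* Lemma 4 shows that the schedule can be executed. All decisions and gradient queries are convex combinations of $x_0$ and oracle answers, so they are feasible.

Put $W=2kh(N)$ and $P=2k\lambda(N)$, so that $W\le P$. Let $d_q=\max_X\|\Delta^k\nabla\bar f_q\|$. Consider a round $t$ in a non-idle stage $p$. Let $s$ be the first round of its window, and let $y$ be the point played.

By Lemma 4, the job for this window samples its gradients during the $P$ rounds before $s$. Lemma 3(a) therefore gives, for each of its steps,

$$\|g_r-\nabla\bar f_s(z_r)\|\le P^{k-1}\sum_{s-P\le q<s}d_q .$$

Since $0\le t-s<P$, Lemma 1 yields

$$e_s(y)\le\frac{14G_XM^2}{N_p^2}+MP^{k-1}\sum_{t-2P<q<t}d_q.$$

Next apply Lemma 2(b) with $m=2kh(N_p)$. We have $t-s<m\le W$. Also $m<s$, because $h(N_p)\le\lambda(N_p)\le2^{p-1}$. Hence

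$$e_t(y)\le2e_s(y)+W\sum_{t-2W<q<t}\kappa_q .$$

Let $T_p$ be the number of rounds of stage $p$ within the horizon. Summing over $t$ bounds the regret of the non-idle stages by

$$28G_XM^2\sum_p\frac{T_p}{N_p^2}+4MP^kD_T^{(k)}+2W^2\sum_q\kappa_q.\tag{6}$$

A stage is non-idle exactly when $2^p\ge16(1+\tau)$. The earlier rounds therefore contribute $\lesssim L_XM\tau$.

The stages with $N_p=N$ contribute at most $T/N^2$ to the first sum in (6). If $N_p<N$, then

$$2^{p-1}<\lambda(N_p+1)\le32N_p(N_p+\tau),$$

so $N_p^{-2}\le2^{7-p}+\tau^24^{7-p}$. Since $T_p\le2k2^p$, these stages contribute

$$\lesssim\sum_{p:\ 16(1+\tau)\le2^p\le T}(1+\tau^22^{-p})\lesssim\log T+\tau.$$

Finally, $W\lesssim N+N^2/n$ and $P\lesssim N(N+\tau)$. Together with Lemma 2(a), this proves (5). $\square$

**Corollary 1.** *Let $k\ge2$, let $\varepsilon$ be given by (3), and take $N=\max\{1,\lfloor\varepsilon^{-1/2}\rfloor\}$. On every instance in $\mathcal P$, Algorithm PDOFW satisfies $R_T^j\lesssim\min\{T,\tau+T\varepsilon\}$.*

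*Proof.* The bound $R_T^j\le T$ always holds, so assume $\varepsilon<1$. Then $N^2\le1/\varepsilon\le4N^2$.

Apply Lemma 3(b) to the sequence $(\nabla f_{i,t})_{i\in\mathcal V}$, with the maximum norm over $i$ and $x\in X$. It gives $H_T^{(2)}\le D_T^{(2)}\lesssim T/w^2$. Also $1/T\le T/w^2$. Thus (5) becomes

$$R_T^j\lesssim\tau+\log T+T\Big[\frac1{N^2}+\frac{N^2}{w^2}+\frac{N^4}{(nw)^2}+\Big(\frac{N^2}{w}\Big)^k+\Big(\frac{N\tau}{w}\Big)^k\Big].$$

By (3),

$$w^{-2}\le\varepsilon^2,\qquad(nw)^{-2}\le\varepsilon^3,\qquad w^{-k}\le\varepsilon^{k+1},\qquad(\tau/w)^k\le\varepsilon^{1+k/2}.$$

Each term in the bracket is therefore at most $4\varepsilon$. Lastly, $\log T\lesssim T^{1/(k+1)}\le T\varepsilon$, because $w\le T$. $\square$

**Theorem 2.** *For all $k\ge2$, $2\le w\le T$, and $n,\tau$ as in Assumption 1,*

$$\mathcal R\asymp\min\Big\{T,\ \tau+T\big[(nw)^{-2/3}+w^{-k/(k+1)}+(\tau/w)^{2k/(k+2)}\big]\Big\}.\tag{7}$$

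*Proof.* Corollary 1 gives the upper bound. For the lower bound, it suffices to treat each term separately, capped at $T$.

Lemma 7 gives $\mathcal R\gtrsim Tw^{-k/(k+1)}$. If $n\le w^2$, Lemma 6 gives $\mathcal R\gtrsim T(nw)^{-2/3}$. If $n>w^2$, this term is at most $Tw^{-2}$ and is covered by Lemma 7.

If $\tau\ge2$, Lemma 8 gives the two network terms. If $\tau=1$, both are at most $Tw^{-k/(k+1)}$. $\square$

**Remark 2** (the value of $n$ oracles). For one machine, (7) reads $\mathcal R\asymp Tw^{-2/3}$ for every $k\ge2$. For a network there are two cases.

- If $k=2$, then $\mathcal R\gtrsim Tw^{-2/3}$ for every $n$, so extra agents do not help. The same is true for $k=1$, where Lemma 7 matches the single-machine bound $Tw^{-1/2}$.
- If $k\ge3$ and $n,\tau$ are fixed, then $\mathcal R\asymp n^{-2/3}\,Tw^{-2/3}$ for all sufficiently large $w$ and all $T\ge w$. The implied constants do not depend on the network. For $\tau=1$, the gain continues up to $n\asymp w^{(k-2)/(2k+2)}$ and then stops.

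We now return to DOFW-CO. With doubly stochastic weights $A_t$, it computes $\hat x_{i,t}=\sum_j[A_t]_{ij}x_{j,t}$ and a tracked gradient $\widehat\nabla f_{i,t}$. It then sets

$$v_{i,t}=\mathrm{LO}(\widehat\nabla f_{i,t}),\qquad x_{i,t+1}=\hat x_{i,t}+\alpha(v_{i,t}-\hat x_{i,t}).$$

**Theorem 3.** *Let Assumptions 2–4 hold. As in Zhang et al. (2023a), let the network be $Q$-connected in the sense of Remark 1, with doubly stochastic weights whose positive entries are bounded below. For $0<\alpha\le1$ and $T\ge2$, DOFW-CO satisfies*

$$R_T^j=O\Big(\alpha T+\frac1\alpha+\frac{H_T^{(2)}+1/T}{\alpha^2}+D_T\Big).\tag{8}$$

*The constant depends on the network parameters, the initial points, $M$, $L_X$ and $G_X$. Under (4) with $k\ge2$, the choice $\alpha=\max\{T^{-1/2},w^{-2/3}\}$ gives $R_T^j=O(\sqrt T+Tw^{-2/3})$.*

*Proof.* Let $\bar x_t=\frac1n\sum_ix_{i,t}$. Lemmas 1–3 of Zhang et al. (2023a) give

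$$\sum_{t,i}\|\hat x_{i,t}-\bar x_t\|=O(1+\alpha T),\qquad\sum_{t,i}\Big\|\widehat\nabla f_{i,t}-\frac1n\sum_j\nabla f_{j,t}(\hat x_{j,t})\Big\|=O(1+\alpha T+D_T).$$

By Assumption 4, the errors $\eta_t=\frac1n\sum_i\|\widehat\nabla f_{i,t}-\nabla\bar f_t(\bar x_t)\|$ also sum to $O(1+\alpha T+D_T)$.

We have $\bar x_{t+1}=\bar x_t+\frac\alpha n\sum_i(v_{i,t}-\bar x_t)$ and $\langle\widehat\nabla f_{i,t},v_{i,t}-x_t^*\rangle\le0$. Smoothness and convexity therefore give

$$e_t(\bar x_{t+1})\le(1-\alpha)e_t(\bar x_t)+\alpha M\eta_t+\tfrac12\alpha^2G_XM^2.$$

Let $m=\lceil2/\alpha\rceil$. For $m<t<T$, Lemma 2(b) with $s=t$ and $a=1$ yields

$$e_{t+1}(\bar x_{t+1})\le\Big(1-\frac\alpha2\Big)e_t(\bar x_t)+2\alpha M\eta_t+\alpha^2G_XM^2+\sum_{t-m<q\le t}\kappa_q.$$

Summing, and using $0\le e_t\le L_XM$, we obtain

$$\frac\alpha2\sum_{t>m}e_t(\bar x_t)\le L_XM+2\alpha M\sum_t\eta_t+\alpha^2G_XM^2T+m\sum_q\kappa_q .$$

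The first $m$ rounds cost $O(1/\alpha)$. Replacing $\bar x_t$ by $x_{j,t}$ costs $O(1+\alpha T)$, because $\|x_{j,t+1}-\bar x_{t+1}\|\le\|\hat x_{j,t}-\bar x_t\|+2\alpha M$. Lemma 2(a) now gives (8). Under (4), Lemma 3(b) gives $H_T^{(2)}=O(T/w^2)$ and $D_T=O(T/w)$, which proves the last claim. $\square$

**Remark 3.** The term $Tw^{-2/3}$ cannot be improved for DOFW-CO, whatever $n$, $k$ and $\alpha$ are. With identical losses and initial points, all agents make identical queries, so Lemma 6 applies with $n=1$.

**Remark 4** (implementation). On a time-varying network, delivery and broadcasting can be done by flooding, which may require long messages. On a fixed graph, take $\tau$ equal to twice the diameter and route both operations through a root, along shortest-path in- and out-trees with partial sums. A step then consists of four sweeps, each using a link at most once at a fixed offset from its slot. At most two stages have jobs in progress, so a link carries at most eight vectors per round.

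Extrapolation from consecutive rounds amplifies gradient errors by a factor of order $P^{k-1}$. The results are therefore statements about exact gradients.

## 4. Example

We illustrate the bounds analytically; no numerical experiments are reported. Consider ridge regression with drifting data,

$$f_{i,t}(x)=\tfrac12\big(a_i(t/T)^\top x-l_i(t/T)\big)^2+\lambda_1\|x\|^2,\qquad x\in X.$$

Suppose that $X$ lies in the unit ball, and that $a_i$, $l_i$ and their first $k\ge2$ derivatives are uniformly bounded on $[0,1]$. Then $H_T,D_T=O(1)$ and $D_T^{(k)}=O(T^{1-k})$.

The bound of Zhang et al. (2023a) is $O(\sqrt T)$. The bound of Zhang et al. (2023b) reaches $O(T^{1/3})$ with $O(T^{5/3})$ oracle calls per agent. After rescaling, Corollary 1 with $w=T$ gives

$$R_T^j=O\big(\tau+(T/n^2)^{1/3}+T^{1/(k+1)}\big)$$

with at most $T$ calls per agent.

If $a_i$ and $l_i$ are affine, then $D_T^{(3)}=0$ and $H_T^{(2)}=O(1/T)$. For $n\le\sqrt T$, Theorem 1 with $k=3$ and $N=\lceil(nT)^{1/3}\rceil$ gives

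$$R_T^j=O\big(\tau+\log T+(T/n^2)^{1/3}\big).$$

Thus about $\sqrt T$ agents on a graph of logarithmic diameter achieve $R_T^j=O(\log T)$.

## 5. Conclusions

We have determined the minimax dynamic regret of distributed online optimization with linear oracles under gradient variation of every order $k\ge2$. One machine gains nothing beyond the second order. From the third order on, a network can gain a factor up to $n^{2/3}$ by working on several future problems at once. The algorithm needs a bound on the variation, and the lower bounds use high dimension. Adaptation to unknown $w$, noisy gradients and the rates in fixed dimension remain open.

## Appendix A. Key lemmas for the upper bounds

The first lemma follows the analysis of Lan and Zhou (2016). That gradient errors need not accumulate on a bounded set was observed by d'Aspremont (2008).

**Lemma 1.** *Let $f$ be convex with $G_X$-Lipschitz gradient on $X$. If $\|g_r-\nabla f(z_r)\|\le\xi$ in every step of Algorithm 1, then*

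$$f(y_N)-\min_Xf\le14G_XM^2/N^2+M\xi.$$

*Proof.* Fix $r$ and put $C=2G_XM^2/r$. Let $\rho_l$ and $\omega_l$ be the suboptimality and the gap of the $l$-th FW iterate for $\varphi_r$, starting at $l=0$. Then $\rho_l\le\omega_l$, and exact line search gives

$$\rho_{l+1}\le\rho_l-\theta\omega_l+C\theta^2/2\qquad\text{for all }\theta\in[0,1].$$

Taking $\theta=2/(l+2)$ shows by induction that $\rho_l\le2C/(l+2)$ for $l\ge1$. Now take $\theta=1/N$ and sum over $l=N,\dots,2N-1$. The smallest gap is at most $\rho_N+C/(2N)\le3C/N$.

Let $x^*$ minimize $f$ over $X$. Expanding $\langle\nabla\varphi_r(u_r),u_r-x^*\rangle\le3C/N$ gives

$$\langle g_r,u_r-x^*\rangle+\frac{G_X}r\|u_r-u_{r-1}\|^2\le\frac{G_X}r\Big(\|u_{r-1}-x^*\|^2-\|u_r-x^*\|^2+\frac{6M^2}N\Big).\tag{9}$$

Put $E_r=f(y_r)-f(x^*)$. We have $y_r-z_r=\gamma_r(u_r-u_{r-1})$ and $\gamma_r/2\le1/r$. Smoothness and convexity at $z_r$ thus give

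$$E_r\le(1-\gamma_r)E_{r-1}+\gamma_r\Big[\langle g_r,u_r-x^*\rangle+\frac{G_X}r\|u_r-u_{r-1}\|^2+M\xi\Big].$$

Insert (9), multiply by $r(r+1)/2$ and sum over $r$. The result is

$$\tfrac12N(N+1)E_N\le7G_XM^2+\tfrac12N(N+1)M\xi.\qquad\square$$

The next lemma shows that an approximate minimizer deteriorates only at second order in time, on average. Giesen et al. (2012) used concavity in a parameter to cover a solution path by $O(\varepsilon^{-1/2})$ points. We use a related property of the optimal value.

**Lemma 2.** *For $2\le t\le T-1$, let $\kappa_t=\max_X|\Delta^2\bar f_{t-1}|-\Delta^2\bar f^*_{t-1}$.*

*(a) We have $\kappa_t\ge0$ and $\sum_t\kappa_t\le3H_T^{(2)}+8L_XM/T$.*

*(b) For $x\in X$ and integers $1\le m<s$ and $0\le a\le T-s$,*

$$e_{s+a}(x)\le\Big(1+\frac am\Big)e_s(x)+a\sum_{s-m<q<s+a}\kappa_q.$$

*Proof.* (a) Since $\bar f^*_{t\pm1}\le\bar f_{t\pm1}(x_t^*)$, we have $\Delta^2\bar f^*_{t-1}\le\Delta^2\bar f_{t-1}(x_t^*)$. Hence $\kappa_t\ge0$. Telescoping gives

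$$\sum_t\kappa_t\le H_T^{(2)}+\Delta\bar f_1^*-\Delta\bar f_{T-1}^*.$$

For fixed $x$, the numbers $\Delta\bar f_t(x)$ differ from one another by at most $H_T^{(2)}$. Their mean is $(\bar f_T(x)-\bar f_1(x))/(T-1)$, whose absolute value is at most $4L_XM/T$. Thus $|\Delta\bar f_t^*|\le\max_X|\Delta\bar f_t|\le H_T^{(2)}+4L_XM/T$, which proves (a).

(b) By definition, $\Delta e_q(x)-\Delta e_{q-1}(x)\le\kappa_q$. Since $e_{s-m}(x)\ge0$, some $t_0\in[s-m,s-1]$ has $\Delta e_{t_0}(x)\le e_s(x)/m$. For $s\le t<s+a$, it follows that

$$\Delta e_t(x)\le\frac{e_s(x)}m+\sum_{s-m<q<s+a}\kappa_q.$$

Summing over these $t$ proves (b). $\square$

The following facts are Newton's formula and a discrete Landau–Kolmogorov inequality.

**Lemma 3.** *Let $a_1,\dots,a_T$ lie in a normed space. For $t\le T-k+1$, put $\pi_t(s)=\sum_{m<k}\binom{s-t}m\Delta^ma_t$.*

*(a) For integers $t\le s\le T$, $\ \|a_s-\pi_t(s)\|\le(s-t)^{k-1}\sum_{q=t}^{s-k}\|\Delta^ka_q\|$.*

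*(b) Suppose $\|a_t\|\le1$ for all $t$, and $\sum_t\|\Delta^ka_t\|\le Tw^{-k}$ with $1\le w\le T$. Then $\sum_t\|\Delta^ma_t\|\lesssim Tw^{-m}$ for $1\le m\le k$.*

*Proof.* (a) This follows from the identity

$$a_s-\pi_t(s)=\sum_{q=t}^{s-k}\binom{s-q-1}{k-1}\Delta^ka_q.$$

For $k=1$ it is a telescoping sum. The induction step substitutes $\Delta^ka_q=\Delta^ka_t+\sum_{t\le q'<q}\Delta^{k+1}a_{q'}$ and sums the binomial coefficients.

(b) The claim is immediate if $m=k$ or $w<2k$. Otherwise let $\ell=\lfloor w/(2k)\rfloor\asymp w$, and fix $t\le(T+1)/2$. The $k$ nodes $t,t+\ell,\dots,t+(k-1)\ell$ lie in $[1,T]$. By (a), the polynomial $\pi_t$ has norm at most

$$B_t=1+w^{k-1}\sum_{t\le q<t+k\ell}\|\Delta^ka_q\|$$

at each node. Lagrange interpolation gives $\|\pi_t^{(m)}\|\lesssim\ell^{-m}B_t$ on $[t,t+(k-1)\ell]$.

Now $\Delta^ma_t=\Delta^m\pi_t(t)$ is a weighted average of $\pi_t^{(m)}$ over $[t,t+m]$. Hence $\|\Delta^ma_t\|\lesssim w^{-m}B_t$. Since $\sum_tB_t\le2T$, the indices $t\le(T+1)/2$ contribute $\lesssim Tw^{-m}$. Reversing time handles the others. $\square$

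**Lemma 4.** *In Algorithm 2, each step ends before the next step of the same job starts. Each job runs within the $\lambda(N_p)$ frames preceding its window. No agent makes two gradient queries or two oracle calls in one round.*

*Proof.* Fix a stage. A step lasts $2N_p+2\tau+1\le\Lambda b$ frames, and consecutive steps of a job start $\Lambda b$ frames apart. By Assumption 1, the time allowed for each transmission suffices.

Job $\nu$ starts no earlier than frame $2^p-\lambda+\nu h$. It ends before frame

$$2^p-\lambda+(\sigma_\nu+N_p\Lambda)b\le2^p-\lambda+\nu h+(N_p+1)\Lambda b.$$

Since $\Lambda b\le2N_p+2\tau+b\le4N_p+2\tau$, we have $(N_p+1)\Lambda b\le\lambda$. The job therefore ends before its window begins.

Jobs whose indices differ modulo $\Lambda$ use slots in different residue classes. Also $\sigma_{\nu+\Lambda}=\sigma_\nu+N_p\Lambda$, so jobs in the same class use disjoint slots. Thus each slot starts at most one step, and gradient queries do not collide. Slots with the same worker start at least $nb\ge2N_p$ frames apart, so oracle calls do not collide either.

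Finally, the jobs of stage $p$ run within frames $[2^{p-1},2^{p+1})$. These intervals are disjoint for stages of equal parity. Stages of opposite parity use different halves of each frame. $\square$

## Appendix B. Key lemmas for the lower bounds

In this appendix $k\ge1$. In each construction, the diameter, gradient bound, smoothness constant and ratio $D_T^{(k)}/(Tw^{-k})$ are at most a constant $C\ge1$ depending only on $k$. Replacing $X$ by $X/C$ and $f$ by $C^{-3}f(C\,\cdot)$ gives an instance in $\mathcal P$ and divides the regret by $C^3$. We leave this rescaling implicit.

The next lemma is a version of the hull lemma of Aggarwal (2026).

**Lemma 5.** *A decision of an admissible algorithm in round $t$ lies in the convex hull of $x_0$ and the oracle answers received by all agents before round $t$.*

*Proof.* Fix the seed, and let $X'\subseteq X$ be this hull. Give $X'$ an oracle that repeats the observed answers on the observed queries. These answers are valid for $X'$. With the same losses and network, we obtain an instance in $\mathcal P$ on which the run is unchanged up to the decisions of round $t$. Admissibility places those decisions in $X'$. $\square$

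The first lower bound counts oracle calls. It spreads the sparsity obstruction of Jaggi (2013) and Lan (2013) along a curve.

**Lemma 6.** *If $n\le w^2$, then $\mathcal R\gtrsim T(nw)^{-2/3}$.*

*Proof.* Put $\rho=(nw)^{-1/3}\in[1/w,1]$. Consider the curve

$$c(\theta)=J^{-1/2}\big(\cos(q\theta/J),\ \sin(q\theta/J)\big)_{q=1}^J\in\mathbb R^{2J}.$$

It has unit norm, and all its derivatives have norm at most one. As $J\to\infty$, $\langle c(\theta),c(\theta+z)\rangle$ tends to $\sin z/z$. Since $1-\sin z/z\ge\min\{z^2,1\}/7$, we may fix $J$ so that

$$1-\langle c(t/w),c(s/w)\rangle\ge\rho^2/8\quad\text{for all }s,t\in\{1,\dots,T\}\text{ with }|s-t|>\rho w.\tag{10}$$

Let $K=\lceil16/\rho^2\rceil$, and take orthonormal vectors $b_{s,l}$ for $1\le s\le T$ and $1\le l\le K$. Let $X$ be the convex hull of the points $v_{s,l}=(c(s/w),b_{s,l})$. Set $x_0=v_{1,1}$, and let the oracle always return one of these points. Every agent has the loss

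$$f_t(x',x'')=1-\langle c(t/w),x'\rangle+\tfrac12\|x''\|^2.$$

Then $\|\Delta^k\nabla f_t\|\le w^{-k}$. Averaging $v_{t,1},\dots,v_{t,K}$ shows that $\min_Xf_t\le1/(2K)\le\rho^2/32$.

Fix a seed. Let $S$ consist of $x_0$ and all answers received before round $T$, so that $|S|\le nT$. Let $m_t$ count the points $v_{s,l}\in S$ with $|s-t|\le\rho w$. Then

$$\sum_tm_t\le nT(2\rho w+1)\le3T/\rho^2.$$

Hence $m_t\le6/\rho^2$ in at least half of the rounds.

In such a round, write a decision as a convex combination of $S$, using Lemma 5. Let $\mu$ be its total weight on the $m_t$ counted points. By (10) and the Cauchy–Schwarz inequality, its loss is at least

$$(1-\mu)\frac{\rho^2}8+\mu^2\frac{\rho^2}{12}\ge\frac{\rho^2}{16}.$$

Every term of the regret is nonnegative, so $R_T^j\ge T\rho^2/64$. $\square$

The remaining two constructions share two devices.

*Epochs.* Fix a smooth function $\psi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. Given an integer $2\le\ell\le T$, epoch $\nu$ consists of the rounds $\nu\ell<t\le(\nu+1)\ell$, for $0\le\nu<\lfloor T/\ell\rfloor$. Put $\psi_\nu(t)=\psi(t/\ell-\nu)$. A round of epoch $\nu$ is *central* if $\psi_\nu(t)=1$. Each epoch has at least $\ell/3$ central rounds, so there are at least $T/6$ in total. For any unit vectors $a_\nu$,

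$$\Big\|\Delta^k\sum_\nu\psi_\nu(t)a_\nu\Big\|\le\|\psi^{(k)}\|_\infty\,\ell^{-k}.\tag{11}$$

*Hidden vectors.* An instance is built from finitely many independent vectors, each uniform on $\{\pm d^{-1/2}\}^d$. If $g$ is independent of a hidden vector $a$, Hoeffding's inequality gives

$$\Pr\big(|\langle g,a\rangle|>\delta\|g\|\big)\le2e^{-d\delta^2/2}.$$

Each proof defines a *truncated run*, in which the algorithm receives modified answers. The algorithm is extended arbitrarily to inconsistent histories. The proof then identifies pairs $(g,a)$ in which a query or decision $g$ of the truncated run is independent of a hidden vector $a$.

Let $\mathcal A$ be the event that $|\langle g,a\rangle|\le\delta\|g\|$ for all these pairs and for all pairs of distinct hidden vectors. The number of pairs does not depend on $d$. Hence, for any $\delta>0$, we have $\Pr(\mathcal A)\ge1/2$ when $d$ is large.

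Suppose that on $\mathcal A$ the instance is valid and $R_T^j\ge B$. Some realization of the hidden vectors then has $\Pr(\mathcal A\mid\text{realization})\ge1/2$. It is a valid instance with $\mathbb ER_T^j\ge B/2$. Below, $o(1)$ refers to $\delta\to0$, uniformly in $d$, with the other parameters fixed.

The next bound uses a chain that can be uncovered only one element per round, in the manner of Nemirovski (1994). Weibel et al. (2026) also hide a chain of feasible points behind a small ball.

**Lemma 7.** *For every $n$, $\ \mathcal R\gtrsim Tw^{-k/(k+1)}$.*

*Proof.* Take $\ell=\lceil w^{k/(k+1)}\rceil$ and $K=4\ell$. For each epoch, draw hidden vectors $a_\nu$ and $b_{\nu,1},\dots,b_{\nu,K}$. Put $r_l=3\delta(K-l)$ for $0\le l\le K$.

In $\mathbb R^d\times\mathbb R^d$, let $B_0$ be the ball of radius $r_0$ about $x_0=0$. Let $B_{\nu,l}$ be the ball of radius $r_l$ about $(a_\nu,b_{\nu,l})$. Let $X$ be the convex hull of all these balls.

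For $g\ne0$, the minimum of $\langle g,\cdot\rangle$ over a ball with center $c$ and radius $r$ is $\langle g,c\rangle-r\|g\|$. The oracle returns the minimizer in the best ball, breaking ties in a fixed order. For $g=0$ it returns $0$. Every agent has the loss

$$f_t(x',x'')=\frac12\|x''\|^2-\frac1\ell\sum_\nu\psi_\nu(t)\langle a_\nu,x'\rangle.$$

By (11), $D_T^{(k)}\lesssim T\ell^{-k-1}\le Tw^{-k}$. The other constants are bounded once $r_0\le1$.

In round $t$ of the truncated run, the oracle uses only $B_0$ and the balls with $\nu\ell+l\le t$. Both blocks of an oracle query $g$ in round $t$ are then independent of $a_\nu$ whenever $\nu\ell\ge t$. They are also independent of $b_{\nu,l}$ whenever $\nu\ell+l\ge t$. Here we use that the calls of one round are simultaneous.

On $\mathcal A$, consider an omitted ball $B_{\nu,l}$ and a query $g\neq0$. If $\nu\ell\ge t$, compare this ball with $B_0$. Otherwise compare it with $B_{\nu,t-\nu\ell}$. In both cases, the values of $\langle g,\cdot\rangle$ at the two centers differ by at most $2\delta\|g\|$, while the omitted ball has a radius smaller by at least $3\delta$. An omitted ball is therefore never best. By induction on $t$, the true and truncated runs coincide on $\mathcal A$.

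Let $t$ be a central round of epoch $\nu$. By Lemma 5, a decision $x$ lies within $r_0$ of a convex combination of the centers of balls used before round $t$. At most $\ell$ of these centers have epoch index $\nu$. Let $\mu$ be their total weight. Near-orthogonality gives

$$f_t(x)\ge\frac{\mu^2}{2\ell}-\frac\mu\ell-o(1)\ge-\frac1{2\ell}-o(1).$$

The average of the $K$ centers of epoch $\nu$ has loss $\frac1{2K}-\frac1\ell+o(1)=-\frac7{8\ell}+o(1)$. For small $\delta$, every central round thus costs at least $1/(4\ell)$. Hence $\mathcal R\gtrsim T/\ell$. $\square$

The last bound splits a quadratic chain between two groups of agents, as in Arjevani and Shamir (2015). Its links are flattened near zero, as in Woodworth and Srebro (2016). The first coordinate is rescaled so that a gradient change of size $N^{-2}$ is enough to create an error of that order.

**Lemma 8.** *If $n,\tau\ge2$, then*

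$$\mathcal R\gtrsim T\min\{1,(\tau/w)^{2k/(k+2)}\}\qquad\text{and}\qquad\mathcal R\gtrsim\min\{\tau,T\}.$$

*Proof.* For the first bound, assume $\tau\le w$. Otherwise use the construction with $\lfloor w\rfloor$ in place of $\tau$, which also satisfies Assumption 1.

Let $\mathcal G_t$ be complete when $\tau$ divides $t$, and have no edges between distinct agents otherwise. *Phase* $q$ consists of rounds $(q-1)\tau<t\le q\tau$. Information obtained during a phase reaches other agents only after that phase.

Put $N=\lfloor(w/\tau)^{k/(k+2)}\rfloor$, $\ell=N\tau$ and $\beta=1/(4N^2)$. Then $2\le\ell\le w$. Let $X$ be the unit ball, with $x_0=0$. For each epoch, draw hidden vectors $a_{\nu,0},\dots,a_{\nu,N+1}$, and define

$$\xi_{\nu,0}(x)=N^{-1/2}\langle a_{\nu,0},x\rangle,\qquad\xi_{\nu,l}(x)=\langle a_{\nu,l},x\rangle\quad(1\le l\le N+1).$$

With $\chi(z)=\frac12\max\{|z|-2\delta,0\}^2$, *link* $(\nu,l)$ is the function $\chi(\xi_{\nu,l-1}-\xi_{\nu,l})$, for $1\le l\le N+1$.

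Choose two disjoint groups of $\lfloor n/2\rfloor$ agents. Each agent of the first group holds the sum of all links with odd $l$, plus the linear term $-\beta\sum_\nu\psi_\nu(t)\langle a_{\nu,0},x\rangle$. Each agent of the second holds the sum of all links with even $l$. A remaining agent has zero loss. Thus $F_t=\lfloor n/2\rfloor\Phi_t$, where $\Phi_t$ is the sum of all links and the linear term.

On $\mathcal A$, for small $\delta$, the map $x\mapsto(\xi_{\nu,l}(x))_{\nu,l}$ has norm at most two. The losses are then convex and $16$-smooth, with gradients bounded by $17$ on $X$. By (11), $D_T^{(k)}\lesssim TN^{-k-2}\tau^{-k}\lesssim Tw^{-k}$.

In phase $q$ of the truncated run, the gradient answers omit every link with $\nu N+l>q$. Consider a query $x$ in this phase by an agent holding an omitted link $(\nu,l)$. We claim that $x$ is independent of both hidden vectors in that link.

- The vector $a_{\nu,l}$ occurs only in links that have been omitted so far.
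- If $l\ge2$, the other occurrence of $a_{\nu,l-1}$ is in link $(\nu,l-1)$. That link belongs to the other group and is first included in phase $q$ or later.
- If $l=1$, the other occurrence of $a_{\nu,0}$ is in the linear term of epoch $\nu$. This term has vanished so far, because $q\le\nu N$.

On $\mathcal A$, a query $x\in X$ therefore satisfies $|\xi_{\nu,l-1}(x)-\xi_{\nu,l}(x)|\le2\delta$, so the omitted link has zero gradient. By induction, using admissibility in the true run, the two runs coincide on $\mathcal A$.

In the truncated run, a decision $x$ made during epoch $\nu$ is independent of $a_{\nu,N+1}$. On $\mathcal A$ we thus have $|\xi_{\nu,N+1}(x)|\le\delta$. Put $\mu=\langle a_{\nu,0},x\rangle$. In a central round, Jensen's inequality for the $N+1$ links of the epoch gives

$$\Phi_t(x)\ge\frac{\mu^2}{2N(N+1)}-\beta\mu-o(1)\ge\beta(\mu^2-\mu)-o(1)\ge-\frac\beta4-o(1).$$

On the other hand, the point

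$$\frac12\Big(a_{\nu,0}+N^{-1/2}\sum_{l=1}^{N+1}a_{\nu,l}\Big)$$

has squared norm at most $3/4+o(1)$, and $\Phi_t$ equals $-\beta/2+o(1)$ there. Since $\lfloor n/2\rfloor\ge n/3$, every central round costs at least $\beta/15$ for small $\delta$. Hence $\mathcal R\gtrsim T/N^2$, which is the first bound.

For the second bound, keep the given $\tau$. Use a single chain with $N=1$, and replace $\psi_0$ by the constant one. The losses are now independent of time, so $D_T^{(k)}=0$. The same argument shows that each of the first $\min\{\tau,T\}$ rounds costs a positive constant. $\square$
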